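\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\stmt}[1]{\par\medskip\noindent\textbf{#1}\par\nopagebreak\noindent}

\title{Three Orders of Partial Identification with Correlated Nonlinear Measurements of a Latent Regressor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ogut and Yin (2026) bound the coefficient on a latent regressor that is seen through $S$ noisy nonlinear sources. Their interval has width of order $B^2$, where $B$ bounds relative curvature. Across sources, its derivation requires only that the errors in one half be uncorrelated with those in the other. We determine how far the interval can be narrowed under every pattern of pairwise orthogonality restrictions, described by a graph on the sources with at least one edge. We keep their conditions that the average measurement function is linear and that third derivatives are of order $B^2$. We omit controls and let $B\to0$ with the graph fixed. The worst-case width of the identified set, based on the entire distribution of the data, is then of exact order $B^2$, $B^3$, or $B^4$, and all three orders occur. The order is two exactly when a certain kind of matrix of rank at most three vanishes on the edges. For graphs with four mutually adjacent sources, this means that the graph has a stable cutset. Otherwise the order is four if the graph has diameter at most two, and three if it does not. For $S\ge3$, no method improves on second order with fewer than $2S-3$ restrictions, while $2S-3$ suitably placed restrictions give fourth order. Deciding whether second order is optimal is NP-hard. With known $B$ and bounded fourth moments, we also find the order of the minimax length of confidence sets, which in the third-order case contains a term $Bn^{-1/4}$.
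\end{abstract}

\section{Introduction}

Scores of occupational exposure to artificial intelligence are now produced by several language models and by indices built from task and ability data. The scores disagree, partly because of noise and partly because each source bends the underlying exposure in its own way. Their errors also have common origins. Two models may share a developer, a training corpus, or a prompt. An analyst may therefore accept that some pairs of sources have uncorrelated errors and doubt it for other pairs.

Ogut and Yin (2026) study regression on a latent variable measured in this way. They divide the sources into two halves and form a symmetric ratio of three covariances. The ratio recovers the structural coefficient up to a relative error of $\Delta+O(B^3)$, where $\Delta=\frac18B^2(\kappa_4-1-\kappa_3^2)$. Here $B$ bounds curvature relative to slope, and $\kappa_3,\kappa_4$ are moments of the latent variable. They assume mean independence across sources, but they stress that second-moment orthogonality is what the method needs, and the proof of the bound uses it only for pairs in opposite halves. Their sharpness statement is conditional on the information in $(B,\kappa_3,\kappa_4)$. It leaves open what can be gained from the rest of the data, or from orthogonality of other pairs.

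This paper answers that question for every set of pairs. Join two sources by an edge when their errors are assumed to be uncorrelated, and call the resulting graph $G$. We retain the normalization and smoothness conditions of Ogut and Yin and work without controls. We measure the largest relative gap between two coefficients that are compatible with the same distribution of the observables.

The main result is that, as $B\to0$, this gap has exact order $B^2$, $B^3$, or $B^4$ whenever $G$ has an edge. It has order $B^2$ exactly when $G$ admits what we call a masking matrix. If $G$ contains four mutually adjacent sources, this happens exactly when $G$ can be disconnected by deleting a set of mutually nonadjacent sources. In the absence of a masking matrix, the diameter of $G$ decides between the other two orders. The lower bounds come from pairs of models with identical observable distributions. One model in each pair has independent Gaussian measurement errors, so a residual diagnostic cannot reveal the problem.

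The result puts a price on improving the second-order bound. In the linear model one orthogonal pair identifies the coefficient. With curvature, nothing better than second order is possible unless every source belongs to a mutually orthogonal triple and there are at least $2S-3$ orthogonal pairs. For $S\ge3$ that number can be enough for fourth order. For the two-halves design we also obtain the constant. When the latent distribution is known, bounded, and has infinite support, the worst-case width is $\Delta+O(B^3)$.

The same classification governs inference. For known $B$ and bounded fourth moments, the shortest uniformly valid confidence sets have worst-case relative length of order $n^{-1/2}+B^2$, $n^{-1/2}+Bn^{-1/4}+B^3$, or $n^{-1/2}+B^4$ in the three cases. One construction attains all three rates.

Apart from Ogut and Yin, the nearest work concerns linear one-factor models with correlated residuals. Stanghellini (1997) and Vicard (2000) relate identification to odd cycles in the graph of uncorrelated pairs, and Leung, Drton, and Hara (2016) extend this approach to directed models. Curvature acts as a weak second factor, and the question here is how much that factor can distort the first. Chen, Rambachan, and Tamer (2026) and Dell and Rambachan (2026) discuss partial identification when language-model measurements are dependent. Section 3.5 gives further connections.

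Section 2 sets out the model. Section 3 states the classification and its consequences. Section 4 treats inference, and Section 5 concludes. All proofs are in Appendix A.

\section{The Measurement Model with Correlated Sources}

\subsection{Setup}

The outcome and the $S\ge2$ measurements satisfy
\begin{equation}
Y=\beta E+\varepsilon,\qquad M^{(s)}=\mu_s(E)+U^{(s)},\quad s=1,\dots,S, \label{eq:model}
\end{equation}
where $E$ is a latent scalar, $\beta\ne0$, $\Ex[\varepsilon\mid E]=0$, and $\Ex[\varepsilon^2]<\infty$. The analyst observes $Y$ and $M=(M^{(1)},\dots,M^{(S)})$.

The \emph{orthogonality graph} $G$ is a simple graph on $\{1,\dots,S\}$ with at least one edge. We write $s\sim t$ when $s$ and $t$ are adjacent. A set of sources is \emph{stable} if no two of them are adjacent. A \emph{stable cutset} is a stable set, possibly empty, whose deletion leaves at least two connected components. The graph has \emph{diameter at most two} if any two nonadjacent sources have a common neighbor.

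\subsection{Assumptions}

Fix constants $C>0$ and $K\ge16$.

\stmt{Assumption 1. Latent normalization.}
$\Ex[E]=0$, $\Ex[E^2]=1$, $\Ex[E^8]\le K$, and $\sum_s\mu_s$ is an affine function.

\stmt{Assumption 2. Measurement error.}
(a) $\Ex[U^{(s)}U^{(t)}\mid E]=0$ whenever $s\sim t$.\\
(b) $\Ex[U^{(s)}\mid\varepsilon,E]=0$ for every $s$.\\
(c) $\Ex[(U^{(s)})^2\mid E]$ is a finite constant for every $s$.

\stmt{Assumption 3. Monotonicity and relative curvature.}
On the convex hull of the support of $E$, each $\mu_s$ is nondecreasing and three times continuously differentiable, with
\[
c_s=\mu_s'(0)>0,\qquad |\mu_s''(0)|\le Bc_s,\qquad \sup|\mu_s'''|\le CB^2c_s .
\]

\stmt{Assumption 4. Sampling and moments.}
The data are $n$ independent copies of $(Y,M)$. Moreover $\Ex[Y^4]\le K\beta^4$ and $\Ex[(M^{(s)}-\Ex M^{(s)})^4]\le Kc_s^4$ for every $s$.

\subsection{Discussion of the assumptions}

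Assumptions 1 through 3 follow Ogut and Yin (2026), with one substantive change. Their errors are jointly mean independent across all sources. Assumption 2(a) replaces this condition by orthogonality along the edges of $G$ and leaves the other covariances free. Their symmetric estimator corresponds to a complete bipartite graph. The last condition in Assumption 1 is their consensus normalization. Because it involves every source, the analyst cannot discard a poorly connected source and keep the normalization. Assumption 4 is used only in Section 4.

A \emph{structure} is a specification of \eqref{eq:model} that satisfies Assumptions 1 through 3. The object of study is the worst-case relative width of the identified set,
\[
W_G(B)=\sup\log|\tilde\beta/\beta| ,
\]
where the supremum is over pairs of structures, with coefficients $\beta$ and $\tilde\beta$, that generate the same distribution of $(Y,M)$.

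Let $\kappa_j=\Ex[E^j]$ and $v=\kappa_4-1-\kappa_3^2$, so that $\Delta=B^2v/8$. Call a latent distribution $F$ \emph{regular} if it satisfies the moment conditions of Assumption 1 and its support is bounded and infinite. A regular distribution has $v>0$, and the uniform distribution on $[-\sqrt3,\sqrt3]$ is an example. We write $W_{G,F}(B)$ for the supremum above when both structures have latent distribution $F$.

\section{Identification}

Section 3.1 reduces the problem to a system of quadratic inequalities. Section 3.2 solves the system and states the main theorem. Sections 3.3 and 3.4 apply the theorem to particular designs.

\subsection{Population moments}

Let $\sigma_{Ys}=\Cov(Y,M^{(s)})$ and $\sigma_{st}=\Cov(M^{(s)},M^{(t)})$. Define the observable quantities
\[
w_s=\frac{\sigma_{Ys}}{\sum_t\sigma_{Yt}},\qquad q_{st}=\frac{\sigma_{st}}{\sigma_{Ys}\sigma_{Yt}} .
\]

\stmt{Proposition 1. Population moments.}
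There are $B_0,C_1>0$, depending only on $(C,K)$, such that the following holds for every structure with $B\le B_0$. Each $\sigma_{Ys}$ has the sign of $\beta$, and there is a vector $f\in\R^S$ with
\[
w'f=0,\qquad \|f\|_\infty\le\tfrac12B\sqrt v+C_1B^2,\qquad |\beta^2q_{st}-1-f_sf_t|\le C_1B^4\quad\text{for } s\sim t .
\]

The entry $f_s$ is the normalized quadratic component of source $s$. Consider two structures with the same observable distribution, with vectors $f,\tilde f$ and with $|\beta|\le|\tilde\beta|$. Put $x=1-\beta^2/\tilde\beta^2$ and $g=\sqrt{1-x}\,\tilde f$. Eliminating $q_{st}$ gives
\begin{equation}
w'f=w'g=0,\qquad \|f\|_\infty,\|g\|_\infty\le b,\qquad |x+f_sf_t-g_sg_t|\le\delta\quad\text{for } s\sim t, \label{eq:system}
\end{equation}
with $b=O(B)$ and $\delta=2C_1B^4$. For arbitrary $b,\delta\ge0$, let $\omega_G(b,\delta)$ be the supremum of the numbers $x\ge0$ for which \eqref{eq:system} holds with some $f$, $g$, and some positive weights $w$ summing to one.

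\subsection{The width of the identified set}

\stmt{Definition 1. Masking and order.}
A \emph{masking matrix} for $G$ is a real symmetric $S\times S$ matrix $A$ such that

(i) $A_{st}=0$ whenever $s\sim t$;

(ii) $A$ has at most two positive eigenvalues and at most one negative eigenvalue;

(iii) every row sum of $A$ is positive.

\noindent The graph is \emph{masked} if it has a masking matrix. Its \emph{order} is
\[
r(G)=\begin{cases}2&\text{if $G$ is masked},\\ 3&\text{if $G$ is not masked and has diameter greater than two},\\ 4&\text{if $G$ is not masked and has diameter at most two}.\end{cases}
\]

A masking matrix describes a change of curvatures that offsets a change of $\beta$ on every edge. For example, suppose that a nonempty stable set $I$ separates the other sources into two groups $J_1$ and $J_2$. Give $(I,J_1,J_2)$ total weights $(\frac12,\frac14,\frac14)$. On these three sets let $f$ take the values $\sqrt x\,(-1,1,1)$ and let $g$ take the values $\sqrt{2x}\,(0,1,-1)$. Then \eqref{eq:system} holds with $\delta=0$ and $x=b^2/2$.

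\stmt{Proposition 2. Solution of the quadratic system.}
Uniformly in $b,\delta\ge0$, with constants depending only on $G$,
\[
\omega_G(b,\delta)\asymp\begin{cases}\delta+b^2&\text{if } r(G)=2,\\ \delta+b\sqrt\delta&\text{if } r(G)=3,\\ \delta&\text{if } r(G)=4.\end{cases}
\]
The lower bound is attained with a weight vector $w$ that depends only on $G$.

\medskip
The middle case is the least expected. Take six equally weighted sources, with $s\sim t$ when $1\le|s-t|\le2$, and set
\[
f=\sqrt x\,\bigl(-6/\theta,\ \theta,\ \theta,\ 0,\ 0,\ 6/\theta-2\theta\bigr),\qquad g=\sqrt x\,(-5,1,1,1,1,1).
\]
Then $x+f_sf_t-g_sg_t$ vanishes on every edge except $\{2,3\}$, where it equals $x\theta^2$. If $x\asymp B^3$ and $\theta^2\asymp B$, the curvatures are $O(B)$ and the discrepancy is $O(B^4)$. The two end sources have large opposite curvatures, and no source is orthogonal to both. The main work in the proof is to show that no unmasked graph permits a larger distortion than this.

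A solution of \eqref{eq:system} matches only a few covariances, and matches them only approximately. The next result converts it into an exact match of distributions.

\stmt{Proposition 3. Observational equivalence.}
Fix $G$, a regular $F$, positive weights $w$ summing to one, and $\sigma>0$. There are $B_0,c_2,C_2>0$ such that the following holds whenever $B\le B_0$, $x\ge0$, and $(x,f,g)$ satisfies \eqref{eq:system} with these weights.

(a) If $b\le\frac12B\sqrt v\,(1-C_2B)$ and $\delta\le c_2B^4$, there are two structures with latent distribution $F$, with coefficients $1$ and $(1-x)^{-1/2}$, and with the same distribution of $(Y,M)$.

(b) If $b\le\frac14B\sqrt v$ and $\delta\le c_2$, there are two structures with latent distribution $F$ and with these coefficients whose observable distributions $P,\tilde P$ satisfy $\chi^2(\tilde P\,\|\,P)\le C_2\delta^2$.

\noindent In both parts, the errors of the first structure are $N(0,\sigma^2w_s^2)$ variables, independent of one another and of $(E,\varepsilon)$.

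\stmt{Theorem 1. Three orders of identification.}
Under Assumptions 1 through 3, there are $B_0,c_0,C_0>0$, depending only on $(G,C,K)$, such that
\[
c_0B^{r(G)}\le W_G(B)\le C_0B^{r(G)}\qquad\text{for }0\le B\le B_0 .
\]
The same holds for $W_{G,F}$ for every regular $F$, with constants that may depend on $F$. Both statements remain true if Assumption 2(a) is strengthened to conditional independence of each adjacent pair given $E$ while Assumption 2(c) is weakened to bounded conditional variance.

\subsection{The two-halves benchmark}

\stmt{Theorem 2. Exact constants.}
Let $F$ be regular and let Assumptions 1 through 3 hold. As $B\to0$, every $G$ satisfies $W_{G,F}(B)\le2\Delta+O(B^3)$. Equality holds when $S=4$ and $G$ consists of two disjoint edges. If $G$ is complete bipartite, then
\[
W_{G,F}(B)=\Delta+O(B^3).
\]

The interval of Ogut and Yin has relative width $2\Delta$ to leading order, and they note that the normalization would remove one half of it. Theorem 2 shows that, under orthogonality between the halves, the remaining width is optimal in the worst case. Neither the full distribution of the data nor knowledge of $F$ reduces it to this order.

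\subsection{Which restrictions permit an improvement}

\stmt{Corollary 1. Designs of order two.}
If $G$ is bipartite or has a stable cutset, then $r(G)=2$. In particular, $r(G)=2$ if some source lies in no triangle, or if $G$ has at most $2S-4$ edges. If $G$ contains four mutually adjacent sources, then $r(G)=2$ if and only if $G$ has a stable cutset.

\stmt{Corollary 2. Designs of higher order.}
(a) If the sources form at least three nonempty families, and sources in different families are adjacent, then $r(G)=4$. For $S\ge3$, families of sizes $1$, $1$, and $S-2$ achieve this with $2S-3$ edges.

\noindent(b) Let $S\ge6$, with $s\sim t$ exactly when $1\le|s-t|\le2$. This graph also has $2S-3$ edges, and $r(G)=3$.

\noindent(c) Suppose that each source is nonadjacent to at most $k$ others, where $k\ge1$. If $S\ge3k+2$, then $r(G)=4$. For each $S$ with $3\le S\le3k+1$, some such graph has $r(G)=2$.

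\medskip
Ogut and Yin use four language models and one ability-based index. If the language models may all share errors and only the index is orthogonal to them, the graph is a star and the order is two. If the language models form two pairs, and errors may be correlated only within a pair, the order is four. The corresponding design with the four language models alone has order two.

\stmt{Corollary 3. Complexity and random designs.}
(a) Deciding whether $r(G)=2$ is NP-hard.

\noindent(b) Include each edge independently with probability $p$, where $S\to\infty$ and $S^2p\to\infty$. Put $p_1=(2\log S/S^2)^{1/3}$ and $p_2=(2\log S/S)^{1/2}$, and fix $\epsilon\in(0,1)$. With probability tending to one, $r(G)=2$ if $p<(1-\epsilon)p_1$, $r(G)=3$ if $(1+\epsilon)p_1<p<(1-\epsilon)p_2$, and $r(G)=4$ if $p>(1+\epsilon)p_2$.

\medskip
Third order is thus the typical outcome over a wide range of densities.

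\subsection{Relation to earlier work}

The one-sided bias of the two-halves estimator is a relative of the split-half lower bound on reliability in Guttman (1945). The odd-cycle conditions for linear one-factor models do not suffice for an improvement here: an odd cycle of length at least five has order two. Cox (2022) studies weak identification in linear models with one or two factors. Our setting adds an arbitrary pattern of free error covariances and a nonparametric remainder.

A masking matrix is the Gram matrix of an orthogonal representation, in the spirit of Lov\'asz (1979), in a three-dimensional space with an indefinite inner product. Stable cutsets play a related role in the flexibility of graphs on the sphere (Gallet, Grasegger, Legersk\'y, and Schicho, 2021). Proposition 2 can also be read as an error bound for matrix completion. For semidefinite systems, the H\"older exponent in the bound of Sturm (2000) halves with each unit of singularity degree, and Tanigawa (2017) shows that this degree is unbounded over graphs. In the present problem no exponent of $\delta$ strictly between zero and one half occurs.

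The facts about stable cutsets used in the corollaries are due to others. The edge count is from Chen and Yu (2002). The hardness result goes back to Chv\'atal (1984); see Brandst\"adt, Dragan, Le, and Szymczak (2000). The threshold $p_1$ is from Clinch, Haslegrave, Huynh, and Nixon (2025).

\subsection{Scope of the result}

Theorem 1 is a worst-case statement over distributions and loadings. At a particular distribution the identified set may be smaller. The graph is fixed as $B\to0$, and the constants in the third- and fourth-order upper bounds come from a compactness argument. The theorem therefore does not give a numerical width at the curvature estimated by Ogut and Yin.

The upper bounds use only covariances, so they hold under any stronger condition on the errors. The lower bounds are proved for the two sets of conditions in Theorem 1. We do not claim them when joint mean independence and homoskedasticity are imposed together, as in the full Assumption 2 of Ogut and Yin. That combination restricts third moments as well.

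\section{Estimation and Inference}

Let $\hat w_s$ and $\hat q_{st}$ be the sample analogues of $w_s$ and $q_{st}$. If the sample covariances $\hat\sigma_{Ys}$ do not share a strict sign, let $\widehat{\mathcal C}_n$ be empty. Otherwise let $\widehat{\mathcal C}_n$ consist of the numbers $\beta_0$ of that sign for which some $f\in\R^S$ satisfies
\begin{equation}
\hat w'f=0,\quad \|f\|_\infty\le C_3B,\quad |\beta_0^2\hat q_{st}-1-f_sf_t|\le C_3(B^4+n^{-1/2})\ \text{ for } s\sim t. \label{eq:ci}
\end{equation}
The constant $C_3$ depends only on $(S,C,K)$ and the confidence level. The construction does not require knowing $r(G)$.

The relative length of a set $\mathcal C\subset\R\setminus\{0\}$ is $\sup_{\beta_0,\beta_1\in\mathcal C}\log|\beta_1/\beta_0|$, and is zero if $\mathcal C$ is empty. Consider confidence sets with coverage at least $1-\alpha$ under every structure that satisfies Assumption 4. Let $\mathcal L_n(G,B)$ be the infimum, over these sets, of the worst-case expected relative length.

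\stmt{Theorem 3. Minimax length of confidence sets.}
Fix $\alpha\in(0,\frac12)$ and let Assumptions 1 through 4 hold with $B$ known. There are $B_0>0$ and $n_0$ such that, uniformly in $0\le B\le B_0$ and $n\ge n_0$,
\[
\mathcal L_n(G,B)\asymp\begin{cases}n^{-1/2}+B^2&\text{if } r(G)=2,\\ n^{-1/2}+Bn^{-1/4}+B^3&\text{if } r(G)=3,\\ n^{-1/2}+B^4&\text{if } r(G)=4.\end{cases}
\]
All constants depend only on $(G,C,K,\alpha)$. For a suitable $C_3$, the set $\widehat{\mathcal C}_n$ has the required coverage and attains the rate.

\medskip
When $r(G)=3$ and $n^{-1/4}\ll B\ll n^{-1/8}$, the term $Bn^{-1/4}$ dominates. In that range, every valid confidence set is in the worst case much longer than the identified set plus a root-$n$ margin.

\section{Conclusion}

Under pairwise orthogonality restrictions, the scope for improving the second-order curvature bound depends on which pairs are restricted. For bipartite designs, and for all designs with fewer than $2S-3$ restrictions, second order is optimal in the worst case. When an improvement is possible, it is by exactly one or two powers of $B$, and the diameter of the graph determines which. Explicit constants in the two higher-order cases, and the corresponding classification under restrictions on third moments, are not obtained here.

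\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bahadur, R. R. 1961. ``A Representation of the Joint Distribution of Responses to $n$ Dichotomous Items.'' In \emph{Studies in Item Analysis and Prediction}, edited by H. Solomon. Stanford University Press.

Bollob\'as, B\'ela. 2001. \emph{Random Graphs}. 2nd ed. Cambridge University Press.

Brandst\"adt, Andreas, Feodor F. Dragan, Van Bang Le, and Thomas Szymczak. 2000. ``On Stable Cutsets in Graphs.'' \emph{Discrete Applied Mathematics} 105: 39--50.

Bunch, James R. 1971. ``Equilibration of Symmetric Matrices in the Max-Norm.'' \emph{Journal of the ACM} 18: 566--572.

Chen, Guantao, and Xingxing Yu. 2002. ``A Note on Fragile Graphs.'' \emph{Discrete Mathematics} 249: 41--43.

Chen, Xiaohong, Ashesh Rambachan, and Elie Tamer. 2026. ``Partial Identification from LLM Prompts.'' arXiv:2606.15031.

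Chv\'atal, Va\v{s}ek. 1984. ``Recognizing Decomposable Graphs.'' \emph{Journal of Graph Theory} 8: 51--53.

Clinch, Katie, John Haslegrave, Tony Huynh, and Anthony Nixon. 2025. ``Sharp Thresholds for NAC-Colourings and Stable Cuts in Random Graphs.'' arXiv:2510.05838.

Cox, Gregory. 2022. ``Weak Identification in Low-Dimensional Factor Models with One or Two Factors.'' arXiv:2211.00329.

Dell, Melissa, and Ashesh Rambachan. 2026. ``The Measurement Revolution? Credible Measurement and Inference in the Age of AI.'' arXiv:2608.23524.

Gallet, Matteo, Georg Grasegger, Jan Legersk\'y, and Josef Schicho. 2021. ``On the Existence of Paradoxical Motions of Generically Rigid Graphs on the Sphere.'' \emph{SIAM Journal on Discrete Mathematics} 35: 325--361.

Guttman, Louis. 1945. ``A Basis for Analyzing Test-Retest Reliability.'' \emph{Psychometrika} 10: 255--282.

Leung, Dennis, Mathias Drton, and Hisayuki Hara. 2016. ``Identifiability of Directed Gaussian Graphical Models with One Latent Source.'' \emph{Electronic Journal of Statistics} 10: 394--422.

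Lov\'asz, L\'aszl\'o. 1979. ``On the Shannon Capacity of a Graph.'' \emph{IEEE Transactions on Information Theory} 25: 1--7.

Low, Mark G. 1997. ``On Nonparametric Confidence Intervals.'' \emph{Annals of Statistics} 25: 2547--2554.

Ogut, Burhan, and Michelle Yin. 2026. ``Partial Identification with Multiple Nonlinear Measurements of a Latent Regressor.'' arXiv:2607.12219.

Stanghellini, Elena. 1997. ``Identification of a Single-Factor Model Using Graphical Gaussian Rules.'' \emph{Biometrika} 84: 241--244.

Sturm, Jos F. 2000. ``Error Bounds for Linear Matrix Inequalities.'' \emph{SIAM Journal on Optimization} 10: 1228--1248.

Tanigawa, Shin-ichi. 2017. ``Singularity Degree of the Positive Semidefinite Matrix Completion Problem.'' \emph{SIAM Journal on Optimization} 27: 986--1009.

Vicard, Paola. 2000. ``On the Identification of a Single-Factor Model with Correlated Residuals.'' \emph{Biometrika} 87: 199--205.

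\endgroup

\appendix
\renewcommand{\thesection}{Appendix \Alph{section}.}
\renewcommand{\thesubsection}{\Alph{section}.\arabic{subsection}}
\renewcommand{\theequation}{\Alph{section}.\arabic{equation}}
\setcounter{equation}{0}

\section{Proofs}

We write $\one$ for the vector of ones and $\one_J$ for the indicator vector of a set $J$. On $\R^3$ we use the bilinear form
\[
\langle u,\tilde u\rangle=u_1\tilde u_1+u_2\tilde u_2-u_3\tilde u_3 .
\]
A nonzero vector $u$ is \emph{isotropic} if $\langle u,u\rangle=0$. Condition (ii) of Definition 1 holds if and only if $A_{st}=\langle P_s,P_t\rangle$ for some $P_1,\dots,P_S\in\R^3$, which we call Gram vectors of $A$.

\subsection{Proof of Proposition 1}

Write $\mu_s(E)=\mu_s(0)+c_sE+\frac12\gamma_sE^2+R_s$, where $\gamma_s=\mu_s''(0)$. Taylor's theorem gives $|R_s|\le CB^2c_s|E|^3/6$, so $\|R_s\|_2=O(B^2c_s)$. Hence $\ell_s=\Cov(\mu_s(E),E)=c_s(1+O(B))$, which is positive for small $B$.

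Let $\psi_2=(E^2-\kappa_3E-1)/\sqrt v$, which has unit norm and is orthogonal to $1$ and $E$. Orthogonal projection gives
\[
\mu_s(E)-\Ex\mu_s(E)=\ell_s\,(E+f_s\psi_2+\rho_s),
\]
where $\rho_s$ is orthogonal to $1,E,E^2$. If $v=0$, set $\psi_2=0$ and $f=0$. In either case
\[
\ell_sf_s=\tfrac12\gamma_s\sqrt v+\Ex[R_s\psi_2],\qquad \|\ell_s\rho_s\|_2\le\|R_s\|_2 .
\]
This gives the bound on $f_s$ and shows that $\|\rho_s\|_2=O(B^2)$. By Assumption 1, $\sum_s\ell_sf_s=\Ex[\psi_2\sum_s\mu_s(E)]=0$.

By Assumption 2(b), $\sigma_{Ys}=\beta\ell_s$. Thus $w$ is proportional to $\ell$, and $w'f=0$. For $s\sim t$, Assumptions 2(a) and 2(b) give $\sigma_{st}=\ell_s\ell_t(1+f_sf_t+\Ex[\rho_s\rho_t])$. Therefore $\beta^2q_{st}-1-f_sf_t=\Ex[\rho_s\rho_t]=O(B^4)$. \hfill$\square$

\subsection{A lemma on masking matrices}

The \emph{blocks} of a symmetric matrix are its principal submatrices on the connected components of the graph of its nonzero off-diagonal entries.

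\stmt{Lemma A.1. Properties of masking.}
(a) If $G$ is bipartite or has a stable cutset, then $G$ is masked.

\noindent(b) If $G$ is masked, there are positive weights $w$ summing to one and vectors $a,z$ with $w'a=w'z=0$ and $1+a_sa_t-z_sz_t=0$ for $s\sim t$.

\noindent(c) If a symmetric matrix satisfies (i) and (ii) of Definition 1, and each of its blocks has a positive eigenvalue, then $G$ is masked.

\noindent(d) If a masking matrix has a zero diagonal entry, then $G$ has a stable cutset.

\noindent(e) Suppose that three Gram vectors of a masking matrix form an orthogonal basis of $\R^3$. Then some Gram vector lies on none of the three axes they span.

\medskip\noindent\textbf{Proof.}
(a) For a bipartition $J_1,J_2$, use $\one_{J_1}\one_{J_1}'+\one_{J_2}\one_{J_2}'$. For a stable cutset $I$, divide the other sources into nonempty sets $J_1,J_2$ with no edges between them, and use $\one_I\one_I'+\one_{J_1}\one_{J_2}'+\one_{J_2}\one_{J_1}'$.

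(b) Scale a masking matrix so that $\one'A\one=1$, and put $w=A\one$. The decomposition $\R^S=\R\one\oplus w^\perp$ is orthogonal for the form defined by $A$, and that form is positive on $\R\one$. The matrix $A-ww'$ annihilates $\one$ and defines the same form as $A$ on $w^\perp$. It therefore has at most one positive and at most one negative eigenvalue. Write it as $\bar a\bar a'-\bar z\bar z'$ with $\one'\bar a=\one'\bar z=0$. Then $a_s=\bar a_s/w_s$ and $z_s=\bar z_s/w_s$ have the required properties.

(c) Call a nonzero vector $u$ admissible if $u_s(Au)_s>0$ for every $s$ in its support. Fix a block. An eigenvector of the block with positive eigenvalue is admissible. Among admissible vectors supported in the block, choose one with largest support $J$. Suppose that $J$ is not the whole block. Then some row $t\notin J$ of the block has a nonzero entry in a column of $J$. A small perturbation of $u$ on $J$ keeps it admissible and makes $(Au)_t\ne0$. Giving $u_t$ a sufficiently small value of the same sign then enlarges the support, a contradiction. Combining the blocks gives an admissible $u$ with full support, and $\operatorname{diag}(u)A\operatorname{diag}(u)$ is a masking matrix.

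(d) By (iii), no row and no Gram vector is zero. Suppose that $P_k$ is isotropic. Let $J_1$ contain the sources whose vectors are parallel to $P_k$. Let $J_2$ contain those whose vectors are not orthogonal to $P_k$. These sets are disjoint and nonempty, and no edge joins them. The remaining vectors lie in $P_k^\perp\setminus\R P_k$. On $P_k^\perp$ the form has rank one and kernel $\R P_k$, so no two of these vectors are orthogonal. The remaining sources therefore form a stable cutset.

(e) The form is negative on one of the three axes. Let $J$ be the nonempty set of sources on that axis. If all Gram vectors lay on the axes, then $\sum_{s\in J}(A\one)_s=\langle\sum_{s\in J}P_s,\sum_{s\in J}P_s\rangle\le0$, contrary to (iii). \hfill$\square$

\subsection{Proof of Proposition 2}

\textbf{Lower bounds.}
For any weights, $x=\delta$ and $f=g=0$ satisfy \eqref{eq:system}. If $G$ is masked, take $w,a,z$ from Lemma A.1(b). Then $f=\sqrt x\,a$ and $g=\sqrt x\,z$ satisfy \eqref{eq:system} with $x=b^2/\max(\|a\|_\infty,\|z\|_\infty)^2$.

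Suppose next that two nonadjacent sources $i,j$ have no common neighbor. Use equal weights, and for $0<\theta\le1$ set
\[
a_s=\begin{cases}-S/\theta&s=i,\\ \theta&s\sim i,\\ S/\theta-\theta\deg(i)&s=j,\\ 0&\text{otherwise},\end{cases}
\qquad
z_s=\begin{cases}1-S&s=i,\\ 1&s\ne i.\end{cases}
\]
Both vectors sum to zero and have entries bounded by $S/\theta$ in absolute value. The quantity $1+a_sa_t-z_sz_t$ equals $\theta^2$ on an edge between two neighbors of $i$, and it vanishes on every other edge. If $0<S\sqrt\delta\le b$, take $x=b\sqrt\delta/S$ and $\theta^2=S\sqrt\delta/b$. Then $x\theta^2=\delta$ and $\sqrt x\,S/\theta=b$, so $f=\sqrt x\,a$ and $g=\sqrt x\,z$ satisfy \eqref{eq:system}. In the remaining cases $b\sqrt\delta\le S\delta$, and $x=\delta$ suffices.

\medskip\noindent\textbf{Upper bounds.}
Any one edge gives
\begin{equation}
x\le2b^2+\delta, \label{eq:trivial}
\end{equation}
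which settles the masked case. Assume now that $G$ is not masked. By Lemma A.1(a), it is connected, is not bipartite, and has no stable cutset. Since $\omega_G$ is nondecreasing in $\delta$, it suffices to treat $\delta>0$.

Suppose that the asserted bound fails. Then there is a sequence of solutions of \eqref{eq:system} along which the ratio of $x$ to that bound diverges. We suppress the sequence index and pass to subsequences freely. Put
\[
a=f/\sqrt x,\quad z=g/\sqrt x,\quad A=\one\one'+aa'-zz',\quad \eta=\delta/x,\quad R=b/\sqrt x .
\]
Then
\begin{equation}
Aw=\one,\qquad |A_{st}|\le\eta\ \text{ for } s\sim t,\qquad A_{ss}\le1+R^2,\qquad \eta\to0 . \label{eq:A}
\end{equation}
If $r(G)=3$, we also have $R\sqrt\eta\to0$. Set $L^2=(1+R)/\sqrt\eta$ in that case, and set $L^2=1/\sqrt\eta$ if $r(G)=4$. In both cases $L\to\infty$ and $L^2\eta\to0$. In the first case, moreover, $(1+R)/L\to0$.

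We will find a row of $A$ whose entries are all at most $o(1)$. Since $w$ is a probability vector, this contradicts $Aw=\one$.

\medskip\noindent\emph{Step 1: rescaling.}
We use a capped version of max-norm equilibration (Bunch, 1971). Choose $d\in[0,L]^S$ to maximize $\prod_sd_s$ subject to $d_sd_t|A_{st}|\le1$ for all $s,t$, including $s=t$. Every $d_s$ is positive. Put $H_{st}=d_sd_tA_{st}$. By maximality, if $d_s<L$ then row $s$ of $H$ has an entry of absolute value one.

We may assume that $J_0=\{s:d_s=L\}$ is fixed and that $H\to H^*$. The limit satisfies (i) of Definition 1 because $L^2\eta\to0$. It satisfies (ii) because that condition is closed. Its rows outside $J_0$ are nonzero.

\medskip\noindent\emph{Step 2: $H^*$ has no zero row.}
For $s,t\in J_0$ we have $|A_{st}|\le L^{-2}$. For any $k\in J_0$ we may therefore define
\[
\xi_s=\frac{z_ka_s-a_kz_s}{\sqrt{1-A_{kk}}} .
\]
Since $1-A_{ks}=z_kz_s-a_ka_s$, direct expansion gives the identity
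\begin{equation}
A_{st}=\xi_s\xi_t+\frac{A_{ks}+A_{kt}-A_{ks}A_{kt}-A_{kk}}{1-A_{kk}} . \label{eq:pivot}
\end{equation}

Suppose that $H^*$ has a zero row. Its index lies in $J_0$, and we first take that index as $k$. After multiplication by $d_sd_t$, the four terms in the numerator of \eqref{eq:pivot} are bounded in absolute value by $|H_{ks}|$, $|H_{kt}|$, $|H_{ks}H_{kt}|/L^2$, and $|H_{kk}|$. All four tend to zero. Hence $H^*$ is positive semidefinite of rank at most one. In such a matrix, the entry at the intersection of a nonzero row and a nonzero column is nonzero. The complement $I$ of $J_0$ is therefore stable.

Now let $k$ be any element of $J_0$, and define $\xi$ accordingly. For $j\in J_0$, equation \eqref{eq:pivot} with $s=t=j$ gives $\xi_j=O(1/L)$. Let $s\in I$. It has a neighbor, and every neighbor $j$ of $s$ lies in $J_0$. Applying \eqref{eq:pivot} to the edge $\{s,j\}$ gives
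\begin{equation}
A_{ks}=-(1+o(1))\,\xi_s\xi_j+o(1). \label{eq:neighbor}
\end{equation}
In particular $A_{ks}=o(1+|\xi_s|)$. Equation \eqref{eq:pivot} with $t=s$ then gives
\begin{equation}
1+A_{ss}=(1+o(1))(1+\xi_s^2). \label{eq:diag}
\end{equation}

We show that, for a suitable $k\in J_0$, every $A_{ks}$ tends to zero. This is immediate for $s\in J_0$, so we may assume that $I$ is nonempty and consider $s\in I$.

If $r(G)=3$, take any $k\in J_0$. By \eqref{eq:A} and \eqref{eq:diag}, $\xi_s=O(1+R)=o(L)$. Then \eqref{eq:neighbor} gives $A_{ks}\to0$.

If $r(G)=4$, let $t$ maximize $A_{tt}$ over $I$. We may assume that $t$ is fixed. Choose $k$ to be a neighbor of $t$, so that $A_{kt}\to0$. Any other $s\in I$ is nonadjacent to $t$, and so $s$ and $t$ have a common neighbor $j$. Applying \eqref{eq:neighbor} to $t$ and $j$ gives $\xi_t\xi_j\to0$. By \eqref{eq:diag} and the choice of $t$, we have $\xi_s=O(1+|\xi_t|)$. Hence $\xi_s\xi_j\to0$, and \eqref{eq:neighbor} gives $A_{ks}\to0$.

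In both cases $(Aw)_k\to0$, a contradiction. Thus $H^*$ has no zero row.

\medskip\noindent\emph{Step 3: the form of $H^*$.}
By Lemma A.1(c), some block of $H^*$ has no positive eigenvalue. Let $J_3$ be its index set. By (ii) and Step 2, this block is negative semidefinite of rank one and has no zero entry. Hence $J_3$ is stable.

The rest of $H^*$ is positive semidefinite of rank at most two. It is thus the Gram matrix of nonzero vectors in the Euclidean plane, and adjacent sources have perpendicular vectors. Deleting $J_3$ from $G$ leaves a connected graph, which has an edge because $G$ is not bipartite. The planar vectors therefore lie on two perpendicular lines, and both lines are used.

It follows that $H^*$ has three blocks, on nonempty stable sets $J_1,J_2,J_3$. Each block has rank one and no zero entry. For $i\ne j$, the subgraph of $G$ on $J_i\cup J_j$ is connected, since otherwise the third set would be a stable cutset.

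\medskip\noindent\emph{Step 4: the entries between blocks are small.}
For $i=1,2,3$, let $k_i$ maximize $d_s$ over $J_i$, and put $D_i=d_{k_i}$. We may assume that the indices $k_i$ are fixed. The vectors $Q_s=d_s(1,a_s,z_s)$ are Gram vectors of $H$. The matrix $\Gamma_{ij}=H_{k_ik_j}$ converges to a nonsingular diagonal matrix, so eventually we can write
\begin{equation}
Q_s=y_{s1}Q_{k_1}+y_{s2}Q_{k_2}+y_{s3}Q_{k_3}. \label{eq:basis}
\end{equation}
For $s\in J_i$, the coefficient $y_{si}$ converges to $H^*_{sk_i}/H^*_{k_ik_i}\ne0$, and the other two coefficients tend to zero.

For $i\ne j$, let $\theta_{ij}$ be the largest of the numbers $|\Gamma_{ij}|$, $|y_{sj}|$ for $s\in J_i$, and $|y_{ti}|$ for $t\in J_j$. Then $\theta_{ij}=\theta_{ji}\to0$. Let $l$ be the third index. For $s\in J_i$ and $t\in J_j$, expanding $\langle Q_s,Q_t\rangle$ gives
\begin{equation}
\frac{H_{st}}{y_{si}y_{tj}}=\Gamma_{ij}+u_s+u_t+O(\theta_{il}\theta_{jl})+o(\theta_{ij}), \label{eq:expand}
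\end{equation}
where $u_s=\Gamma_{jj}y_{sj}/y_{si}$ and $u_t=\Gamma_{ii}y_{ti}/y_{tj}$. To see this, consider the nine terms $y_{sp}y_{tq}\Gamma_{pq}$. Three are displayed. Those with $(p,q)=(i,l),(l,j),(l,l)$ are $O(\theta_{il}\theta_{jl})$. Those with $(p,q)=(j,i),(j,l),(l,i)$ are $o(\theta_{ij})$.

On an edge, the left side of \eqref{eq:expand} is $O(\eta D_iD_j)$. Hence $\Gamma_{ij}+u_s+u_t=O(\zeta)$ on every edge between $J_i$ and $J_j$, where
\[
\zeta=\eta D_iD_j+\theta_{il}\theta_{jl}+o(\theta_{ij}).
\]
Also $u_{k_i}=u_{k_j}=0$. Following paths from $k_i$ in the connected bipartite graph on $J_i\cup J_j$ gives $u_s=O(\zeta)$ on $J_i$ and $\Gamma_{ij}+u_t=O(\zeta)$ on $J_j$. Taking $t=k_j$ gives $\Gamma_{ij}=O(\zeta)$. Thus $\theta_{ij}=O(\zeta)$, and after absorbing the last term of $\zeta$,
\[
\theta_{ij}=O(\eta D_iD_j+\theta_{il}\theta_{jl}).
\]

We may assume that the ordering of $\theta_{12},\theta_{13},\theta_{23}$ is fixed. If $\theta_{ij}$ is one of the two largest, then $\theta_{il}\theta_{jl}=o(\theta_{ij})$, so $\theta_{ij}=O(\eta D_iD_j)$. If it is the smallest, the two bounds just obtained give $\theta_{il}\theta_{jl}=O(\eta^2D_iD_jD_l^2)$. This is $o(\eta D_iD_j)$, because $\eta D_l^2\le\eta L^2\to0$. Together with \eqref{eq:expand}, we obtain
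\begin{equation}
\theta_{ij}=O(\eta D_iD_j),\qquad H_{st}=O(\eta D_iD_j)\quad\text{for all } i\ne j,\ s\in J_i,\ t\in J_j. \label{eq:rigid}
\end{equation}

\medskip\noindent\emph{Step 5: the contradiction.}
The first coordinate of \eqref{eq:basis} reads $d_s=\sum_jy_{sj}D_j$. For $s\in J_i$, equation \eqref{eq:rigid} gives
\[
d_s/D_i=y_{si}+O(\eta L^2).
\]
The nonzero limit of $y_{si}$ is therefore positive, and $d_s/D_i$ is bounded away from zero.

Consider row $k_3$ of $A$. For $s\in J_3$, the entry $H^*_{sk_3}$ has the same sign as $H^*_{k_3k_3}<0$, so eventually $A_{k_3s}<0$. For $s\in J_i$ with $i\ne3$, equation \eqref{eq:rigid} gives $A_{k_3s}=H_{k_3s}/(D_3d_s)=O(\eta)$. Hence $(Aw)_{k_3}\le O(\eta)$, contrary to \eqref{eq:A}. \hfill$\square$

\subsection{Proof of Proposition 3}

Constants in this proof may depend on $(G,F,w,\sigma,C)$. By \eqref{eq:trivial}, $x=O(b^2+\delta)$, which is small when $B_0$ and $c_2$ are small.

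\medskip\noindent\emph{Measurement functions.}
For part (a), define a symmetric matrix $N$ as follows. Put $N_{st}=x+f_sf_t-g_sg_t$ on edges. Set the other off-diagonal entries to zero, and choose the diagonal so that $Nw=0$. For part (b), put $N=0$. Let $N=N_+-N_-$ be the spectral decomposition into positive semidefinite parts. Both parts annihilate $w$ and have norm $O(\delta)$.

Let $1,e,\psi_2(e),\psi_3(e),\dots$ be the orthonormal polynomials of $F$, and let $\Psi=(\psi_3,\dots,\psi_{S+2})'$. Define
\[
\nu(e)=e\one+\psi_2(e)f+N_-^{1/2}\Psi(e),\qquad
\tilde\nu(e)=\sqrt{1-x}\,e\one+\psi_2(e)g+N_+^{1/2}\Psi(e).
\]
The measurement functions are $\mu_s=w_s\nu_s$ and $\tilde\mu_s=w_s\tilde\nu_s$. Their sums are $e$ and $\sqrt{1-x}\,e$, so Assumption 1 holds.

On the convex hull of the support, each component of $\nu$ or $\tilde\nu$ has first derivative $1+O(b+\sqrt\delta)$, and so it is increasing. In part (a), this derivative is $1+O(B)$. The second derivative is bounded in absolute value by $2b/\sqrt v+O(\sqrt\delta)\le B-C_2B^2+O(B^2)$, and the third is $O(\sqrt{c_2}\,B^2)$. The implied constants do not depend on $C_2$ or on $c_2\le1$. Assumption 3 follows on taking $C_2$ large and then $c_2$ and $B_0$ small. In part (b), the first derivative is at least $\frac12$, the second is at most $B/2$ in absolute value, and the third is zero. Assumption 3 again holds.

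The vectors $\nu(E)$ and $\tilde\nu(E)$ have mean zero. Their covariance matrices $\Sigma$ and $\tilde\Sigma$ satisfy
\[
\Sigma-\tilde\Sigma=x\one\one'+ff'-gg'-N .
\]
On edges, this difference is zero in part (a) and at most $\delta$ in absolute value in part (b). Let $\Omega$ be the matrix $\sigma^2I_S+\Sigma-\tilde\Sigma$ with its edge entries replaced by zero.

\medskip\noindent\emph{The first structure.}
Fix $y_0>\sup|E|$ and write $m_s=M^{(s)}/w_s$. Given $E=e$, let $Y\in\{-y_0,y_0\}$ have mean $e$, and independently let $m\sim N(\nu(e),\sigma^2I_S)$. This is a structure with $\beta=1$ and with the stated errors. Let $p(y,m\mid e)$ be its conditional density with respect to the product of counting and Lebesgue measure. On the set $\mathcal X=\{-y_0,y_0\}\times[-1,1]^S$, this density is bounded below by a constant $p_0>0$, uniformly in $e$ and in the permitted values of $(x,f,g)$.

\medskip\noindent\emph{The second structure.}
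Let $T(y,m)$ be the vector of the functions $1$, $y$, $m_s$, $ym_s$, and $m_sm_t$ for $s\le t$. These functions are linearly independent on $\mathcal X$. Define $\phi=(\int_{\mathcal X}TT')^{-1}T$ on $\mathcal X$ and $\phi=0$ elsewhere. Then $\phi$ is bounded and $\int T\phi'$ is the identity matrix.

Let $\tau(e)$ be the conditional mean of $T$ in the first structure. With $\tilde\beta=(1-x)^{-1/2}$, define the target
\[
\tilde\tau(e)=\bigl(1,\ \tilde\beta e,\ \tilde\nu_s(e),\ \tilde\beta e\,\tilde\nu_s(e),\ \tilde\nu_s(e)\tilde\nu_t(e)+\Omega_{st}\bigr),
\]
and set
\[
\tilde p(y,m\mid e)=p(y,m\mid e)+(\tilde\tau(e)-\tau(e))'\phi(y,m).
\]
The perturbation is $O(b+\sqrt\delta)$ and is supported on $\mathcal X$. Thus $\tilde p\ge0$ when $B_0$ and $c_2$ are small. By construction $\int T\tilde p=\tilde\tau(e)$, and in particular $\tilde p$ is a conditional density.

Under $\tilde p$ we have $\Ex[Y\mid E]=\tilde\beta E$. The vector $m-\tilde\nu(E)$ has conditional mean zero and conditional covariance $\Omega$, which gives Assumptions 2(a) and 2(c). It is also conditionally uncorrelated with $Y$. Since $Y$ takes only two values, its mean given $(E,Y)$ is zero. This is Assumption 2(b).

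\medskip\noindent\emph{The observable distributions.}
The two densities of $(Y,m)$ differ by $\bigl(\int(\tilde\tau-\tau)\,dF\bigr)'\phi$. In both structures $\Ex[Y]=\Ex[m_s]=0$ and $\Ex[Ym_s]=1$. By the definition of $\Omega$, the moments $\Ex[m_sm_t]$ agree except possibly on edges, where they differ by $(\tilde\Sigma-\Sigma)_{st}$. In part (a) the densities are therefore equal. In part (b) they agree outside $\mathcal X$ and differ by $O(\delta)$ on $\mathcal X$, where the first is at least $p_0$. Hence $\chi^2(\tilde P\,\|\,P)=O(\delta^2)$. \hfill$\square$

\subsection{Proof of Theorem 1}

Two structures with the same observable distribution give a solution of \eqref{eq:system} with $b=O(B)$ and $\delta=O(B^4)$. Proposition 2 yields $x=O(B^{r(G)})$. Since $\log|\tilde\beta/\beta|=-\frac12\log(1-x)$, the upper bound follows.

For the lower bound, fix a regular $F$ and the weights in Proposition 2. Take $b=\frac14B\sqrt v$ and $\delta=c_2B^4$. Proposition 2 supplies a solution with $x\asymp B^{r(G)}$, and Proposition 3(a) gives $W_{G,F}(B)\ge x/2$. Taking $F$ uniform gives the bound for $W_G$.

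It remains to treat pairwise conditional independence. The upper bound did not use constancy of the conditional variances. For the lower bound, keep $\nu,\tilde\nu,\tau,\tilde\tau$ from the proof of Proposition 3(a), but let $u=(Y,m_1,\dots,m_S)$ take values in $\{-h,h\}^{S+1}$. Write $\tau_j(e)$ and $\tau_{jl}(e)$ for the coordinates of $\tau(e)$ that correspond to $u_j$ and to $u_ju_l$ with $j<l$. Using an expansion of the type in Bahadur (1961), set
\[
p(u\mid e)=2^{-S-1}\Bigl(1+h^{-2}\sum_j\tau_j(e)u_j+h^{-4}\sum_{j<l}\tau_{jl}(e)u_ju_l\Bigr),
\]
and define $\tilde p$ from $\tilde\tau$ in the same way. For a large fixed $h$, both are probability distributions with the prescribed means and cross moments. Their averages over $F$ coincide, because those of $\tau$ and $\tilde\tau$ do. Uncorrelated two-valued variables are independent. Hence, given $E$, adjacent sources are independent and each source is independent of $Y$. The conditional variances are bounded. \hfill$\square$

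\subsection{Proof of Theorem 2}

By Proposition 1 we may take $b=\frac12B\sqrt v+C_1B^2$ in \eqref{eq:system}, so that $b^2=2\Delta+O(B^3)$. Then \eqref{eq:trivial} gives $W_{G,F}(B)\le2\Delta+O(B^3)$.

Let $G$ be complete bipartite with sides $J_1,J_2$. Let $\bar f_i$ be the $w$-weighted mean of $f$ on $J_i$. Let $\bar q$ be the mean of $q_{st}$ on $J_1\times J_2$ with weights $w_sw_t$. Averaging the last inequality in Proposition 1 gives $\beta^2\bar q=1+\bar f_1\bar f_2+O(B^4)$. Since $w'f=0$, we have $-b^2\le\bar f_1\bar f_2\le0$. As $\bar q$ is observable, $W_{G,F}(B)\le\Delta+O(B^3)$.

For the lower bounds, apply Proposition 3(a) with $b=\frac12B\sqrt v\,(1-C_2B)$ and $\delta=0$. For the complete bipartite graph, give each side total weight $\frac12$ and take $f=b(\one_{J_1}-\one_{J_2})$, $g=0$, and $x=b^2$. For the edges $\{1,2\}$ and $\{3,4\}$, take equal weights, $f=b(1,-1,1,-1)$, $g=b(1,1,-1,-1)$, and $x=2b^2$. In each case $W_{G,F}(B)\ge x/2$. \hfill$\square$

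\subsection{Proof of Corollary 1}

The first statement is Lemma A.1(a). If a source lies in no triangle, its neighbors form a stable set. Either that set is a cutset or $G$ is a star, which is bipartite. Chen and Yu (2002) prove that every graph with $S$ vertices and at most $2S-4$ edges has a stable cutset.

Finally, four mutually orthogonal nonzero vectors in $\R^3$ must include an isotropic one, since otherwise they would be linearly independent. If $G$ has four mutually adjacent sources, every masking matrix therefore has a zero diagonal entry, and Lemma A.1(d) applies. \hfill$\square$

\subsection{Proof of Corollary 2}

Call $G$ \emph{linked} if every source lies in a triangle and any two triangles are joined by a chain of triangles in which consecutive members share an edge. We first show that a linked graph is not masked.

Deleting a stable set leaves at least two vertices of each triangle and at least one vertex of each shared edge. A linked graph therefore has no stable cutset. By Lemma A.1(d), the Gram vectors of a masking matrix would be nonisotropic. Each triangle would then give an orthogonal basis, and triangles sharing an edge would give the same three axes. All Gram vectors would lie on those axes, contrary to Lemma A.1(e).

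(a) A complete tripartite graph is linked and has diameter at most two. The graph in (a) contains such a graph on all $S$ sources, and adding edges cannot lower $r(G)$.

(b) This graph is linked. Sources $1$ and $6$ are nonadjacent and have no common neighbor.

(c) Let $S\ge3k+2$. Two nonadjacent sources have at most $2(k-1)<S-2$ further nonneighbors between them, so the diameter is at most two. A stable cutset would have at most $k+1$ members, and each of the two groups it separates would have at most $k$. Hence there is no stable cutset.

Suppose that a masking matrix exists. Since $S\ge2k+3$, the graph has a triangle. By Lemma A.1(d), its Gram vectors form an orthogonal basis. Count the nonorthogonal pairs consisting of a basis vector and the vector of one of the other $S-3\ge3k-1$ sources. There are at most $3k$ such pairs. Each of these sources contributes at least one, and a source off the axes contributes at least two. By Lemma A.1(e), some source $t$ is off the axes. The count is therefore tight. Source $t$ is the only one off the axes, it is nonorthogonal to exactly two basis vectors, and each basis vector occurs in exactly $k$ pairs. Each of the two corresponding axes then carries $k$ sources, including the basis vector itself. So $t$ is nonadjacent to $2k>k$ sources, a contradiction.

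If $3\le S\le3k+1$, partition the sources into nonempty sets $I,J_1,J_2$ of sizes at most $k+1$, $k$, and $k$. Join all pairs except those within $I$ and those between $J_1$ and $J_2$. Each source has at most $k$ nonneighbors, and $I$ is a stable cutset. \hfill$\square$

\subsection{Proof of Corollary 3}

(a) Deciding whether a graph has a stable cutset is NP-complete (Chv\'atal, 1984; Brandst\"adt et al., 2000). Given a graph $G_0$ with an edge $\{s,t\}$, form $G$ by adding two vertices adjacent to each other and to $s$ and $t$. A stable set contains at most one of these four vertices. After it is deleted, the survivors among the four lie in one component, which contains $s$ or $t$. Hence $G$ has a stable cutset if and only if $G_0$ does. By Corollary 1, this is equivalent to $r(G)=2$.

(b) All statements in this paragraph hold with probability tending to one. By Theorem 1.3 of Clinch et al.\ (2025), the graph has a stable cutset if $p<(1-\epsilon)p_1$ and has none if $p>(1+\epsilon)p_1$. In the latter case $pS^{2/3}\to\infty$, so the graph contains four mutually adjacent vertices (Bollob\'as, 2001, Chapter 4). Its diameter exceeds two if $p<(1-\epsilon)p_2$ and is at most two if $p>(1+\epsilon)p_2$ (Bollob\'as, 2001, Chapter 10). Corollary 1 and Definition 1 give the result. \hfill$\square$

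\subsection{Proof of Theorem 3}

By Proposition 2, the stated rate has the order of $\omega_G(B,B^4+n^{-1/2})$. It also has the order of the larger of $\omega_G(B,B^4)$ and $\omega_G(B,n^{-1/2})$. Constant factors in the arguments do not affect these orders.

\medskip\noindent\emph{Coverage.}
The proof of Proposition 1 shows that $\sigma_{Ys}=\beta c_s(1+O(B))$, and that $\sigma_{st}=c_sc_t(1+O(B))$ on edges. By Assumption 4 and Chebyshev's inequality, with probability at least $1-\alpha$ all the corresponding sample covariances have relative error $O(n^{-1/2})$, uniformly over structures. On this event, for $n\ge n_0$, each $\hat\sigma_{Ys}$ has the sign of $\beta$, and
\[
\hat w_s/w_s=1+O(n^{-1/2}),\qquad \beta^2\hat q_{st}=\beta^2q_{st}+O(n^{-1/2})\quad\text{for } s\sim t.
\]
Take $f$ from Proposition 1. The vector with entries $f_sw_s/\hat w_s$ satisfies \eqref{eq:ci} at $\beta_0=\beta$ once $C_3$ is large enough.

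\medskip\noindent\emph{Length.}
Let $\beta_0,\beta_1\in\widehat{\mathcal C}_n$ with $|\beta_0|\le|\beta_1|$. The elimination that led to \eqref{eq:system}, applied with the weights $\hat w$, gives
\[
1-\beta_0^2/\beta_1^2\le\omega_G\bigl(C_3B,\ 2C_3(B^4+n^{-1/2})\bigr).
\]
For small $B_0$ and large $n_0$, the right side is at most $\frac12$. It then also bounds $\log|\beta_1/\beta_0|$, in every sample.

\medskip\noindent\emph{Lower bound.}
We use the standard two-point argument, as in Low (1997). In the construction for Proposition 3, take $F$ uniform on $[-\sqrt3,\sqrt3]$, $\sigma=1$, and $y_0=2$. In both structures $\Ex[Y^4]=16$ and the coefficient is at least one. The measurements have mean zero, and $\Ex[(M^{(s)})^4]/c_s^4=54/5+O(b+\sqrt\delta)$. Assumption 4 therefore holds for small $B_0$ and large $n_0$.

Take $b=\frac14B\sqrt v$ and the solutions supplied by Proposition 2. Apply Proposition 3(a) with $\delta=c_2B^4$, and apply Proposition 3(b) with $\delta=c_4n^{-1/2}$. In the first case the two distributions of the sample coincide. In the second, their total variation distance is at most $\frac12(e^{C_2c_4^2}-1)^{1/2}$, which is at most $\frac12-\alpha$ for a small constant $c_4$.

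In either case, under the first structure, a valid confidence set contains both coefficients with probability at least $1-2\alpha-(\frac12-\alpha)=\frac12-\alpha$. Its expected relative length is then at least $(\frac12-\alpha)x/2$. Taking the larger of the two values of $x$ gives the stated rate. \hfill$\square$

\end{document}
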